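# Approximation schemes for sequential diversity maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who reads a ranked list from the top, and may leave at any item, benefits only from the diversity of the part that was read. The *sequential sum-diversity* problem (MaxSSD) asks for the ranking that maximizes the expected sum of pairwise distances in that part. Earlier work gives a 1/2-approximation when all continuation probabilities are equal, and constant factors when they lie in a fixed interval inside (0,1).

We give deterministic $(1-\varepsilon)$-approximations for *arbitrary* continuation probabilities. For distances of negative type, which include the Jaccard, cosine, Hamming and Euclidean distances, the running time is $n^{O(1/\varepsilon)}$. Under Gap-ETH this exponent is optimal up to a constant factor, even for Jaccard distances and equal probabilities. For every metric we obtain running time $n^{O(\log n/\varepsilon^2)}$. For fixed $\varepsilon$ this drops to polynomial in $\ell_q$ spaces with fixed finite $q$, in doubling metrics, and in minor-free graphs.

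## KEYWORDS

Diversification, ranking, approximation schemes, negative type

## 1 INTRODUCTION

Search engines and recommender systems aim to show items that are relevant and also differ from each other. The two goals interact: an unusual item adds variety, but if it drives the user away, everything ranked below it is lost.

The MaxSSD problem [2, 20] models this interaction. Every item has a continuation probability, and a ranking is scored by the expected diversity of the prefix that the user accepts. The main theorem of [2] reduces MaxSSD to an ordered Hamiltonian-path problem. For probabilities in $[a,b]$, the reduction retains a fraction $\frac{a(1-b)}{2b(1-a)}$ of the optimum.

That guarantee has two limitations. It never exceeds 1/2, whatever the distance and the time available. It also tends to zero as the odds $p_i/(1-p_i)$ of different items move apart. The extended version [20] adds a greedy 1/2-approximation for equal probabilities and an exhaustive search for the best prefix of a fixed length. Such a search says little when sessions are much longer than the prefix.

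In this paper we remove both limitations, using a reduction that loses only a factor $1-\varepsilon$. A random-deletion argument shows that the value of any ranking has an exponentially decaying tail, once position is measured by accumulated risk of quitting. An optimal ranking can therefore be summarized by $O(1/\varepsilon)$ *slots*, inside which order hardly matters. It remains to assign items to slots. Fractional assignments suffice, because they can be rounded without loss.

Our contributions are as follows. All algorithms are deterministic, accept any probabilities in $[0,1]$, and access the distances only through their matrix.

- We reduce MaxSSD to $n^{O(1/\varepsilon)}$ quadratic programs, without using the triangle inequality (Theorem 2).
- For distances of negative type we give a $(1-\varepsilon)$-approximation in time $n^{O(1/\varepsilon)}$ (Theorem 3), and a matching conditional lower bound (Theorem 1). This covers the Jaccard distance used in the experiments of [2].
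- For all metrics we give a $(1-\varepsilon)$-approximation in time $n^{O(\log n/\varepsilon^2)}$ (Theorem 4). For $\ell_q$, doubling and minor-free metrics we give a polynomial-time approximation scheme, or PTAS (Theorem 5).

Proofs not given in the main text appear in the Appendix.

## 2 RELATED WORK

We review work on diversity first, and then the sources of the techniques we use.

**Diversity maximization.** Wang, Tu and Gionis [20] trace the sequential setting to Coppolillo et al. [10]. To our knowledge, no approximation scheme for MaxSSD with unrestricted probabilities has been published for any of the distance classes above.

More is known about selecting an unordered set of $k$ items. In metrics, the ratio 1/2 is achievable in polynomial time [4]. Cevallos, Eisenbrand and Zenklusen [7, 8] give a PTAS for negative type. Section 5 uses their observation that the dispersion is concave once the cardinality is fixed. Cevallos, Eisenbrand and Morell [6] give a PTAS for doubling metrics. Abboud et al. [1] give an $n^{O(\log n/\varepsilon^4)}$-time scheme for all metrics, and show that quasi-polynomial time is conditionally necessary. Our separate treatment of distant points in Section 6.2 follows the same idea as theirs. These results do not apply directly to MaxSSD, where all prefixes count at once and the selected items determine how long the session lasts.

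**Ranking and sampling techniques.** Kempe and Mahdian [12] treat logarithms of continuation probabilities as knapsack sizes in a cascade model with additive rewards. Guessing a sample to linearize a quadratic program is due to Arora, Karger and Karpinski [3]. We draw the sample by the sensitivity method of Langberg and Schulman [14]. Our lower bound starts from the standard device of grouping the clauses of a formula, as in [15].

## 3 PRELIMINARIES

### 3.1 Notation and problem setting

The input $I$, of bit length $|I|$, consists of a set $U$ of $n$ items, rational probabilities $p_i\in[0,1]$, and a rational *distance* $d$. A distance is symmetric and nonnegative, with $d(i,i)=0$. We write $d(i,S)=\sum_{j\in S}d(i,j)$ and $\mathcal D(S)=\sum_{\{i,j\}\subseteq S}d(i,j)$.

A distance has *negative type* if $\sum_{i,j}d(i,j)z_iz_j\le0$ whenever $\sum_i z_i=0$. It need not be a metric. The $\ell_1$, $\ell_2$, cosine and Jaccard distances have negative type; see [8].

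Given an ordering $A$ of $U$, the user inspects the items in turn. Item $i$ is accepted with probability $p_i$, independently of the others, and the first rejection ends the session. Let $A_t$ be the set of the first $t$ items, and let $T$ be the number of accepted items.

### 3.2 Problem definition

**Problem 1** (MaxSSD [2]). *Find an ordering $A$ of $U$ that maximizes $\mathcal S_+(A)=\mathbb E[\mathcal D(A_T)]$.*

The optimal value is denoted by OPT. An $\alpha$-approximation has value at least $\alpha\cdot\mathrm{OPT}$.

### 3.3 Reformulation and complexity

Write $i\prec j$ if $i$ precedes $j$ in $A$. Item $j$ is accepted with probability $\bar p(j)=\prod_{\ell\preceq j}p_\ell$, and then so is every earlier item. Hence, as in [2, Lemma 1],

$$\mathcal S_+(A)=\sum_{i\prec j}c_{ij},\qquad c_{ij}=d(i,j)\,\bar p(j).$$

**Normalization.** Fix $\varepsilon\in(0,1)$ and put $M=\lceil160/\varepsilon\rceil$. Items with $p_i=0$ can be placed last and ignored. If fewer than $M$ items remain, we try all $n!\le n^M$ orderings. We therefore assume that $n\ge M$ and all $p_i>0$.

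Round every $p_i$ down to an integer power of $\rho=1-1/(nM)$. The exponents are polynomial in $|I|$. The value of each ordering is multiplied by a factor between $\rho^n\ge1-1/M$ and $1$. It therefore suffices to achieve ratio $1-159/M$ on the rounded instance, to which Sections 4–6 refer. The *weight* $w_i=-\ln p_i$ is now an integer multiple of $\omega=-\ln\rho\ge1/(nM)$.

**Complexity.** MaxSSD is NP-hard [2]. We prove a quantitative lower bound under Gap-ETH [11, 16], used in its standard bounded-occurrence form (see [15]). It asserts that there are constants $\delta,c_0\in(0,1)$ and $\Delta\in\mathbb N$ with the following property. Consider 3-CNF formulas with $N$ clauses in which each variable occurs in at most $\Delta$ clauses. No $O(2^{c_0N})$-time algorithm distinguishes the satisfiable ones from those in which every assignment violates at least $\delta N$ clauses.

**Theorem 1.** *Under Gap-ETH there are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, MaxSSD has no $(1-\varepsilon)$-approximation running in time $O(|I|^{c/\varepsilon})$. This holds with equal probabilities, for each of the Hamming, cosine and Jaccard distances.*

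## 4 REDUCTION TO SLOT ASSIGNMENT

In this section we replace orderings by fractional assignments to a few slots. The distance is arbitrary.

**Definition 1** (Template). *A template is a sequence of $m\le4M$ slots. Slot $s$ has a size $k_s$ and a load $W_s$, and is of one of two kinds.*

- *A pivot slot names an item $u_s$, and has $k_s=1$ and $W_s=w_{u_s}$.*
- *A free slot has $k_s\in\{1,\dots,n\}$ and $W_s\in\omega\mathbb Z\cap[0,1]$.*

*Let $V_s$ be the largest load of a free slot among the first $s$ slots, or $0$ if there is none. The discount of slot $s$ is*

$$\lambda_s=\exp(-W_1-\dots-W_s-2V_s).$$

The discounts are nonincreasing. They are integer powers of $\rho$, and have polynomial bit length.

**Problem 2** (Slot assignment). *Given a template, maximize*

$$\Phi(x)=\sum_{\{i,j\}\subseteq U}d(i,j)\sum_{r,s}x_{ir}x_{js}\lambda_{\max(r,s)}$$

*over the polytope $\mathcal P$ of all $x\ge0$ that satisfy*

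$$\sum_sx_{is}\le1,\qquad\sum_ix_{is}=k_s,\qquad\sum_iw_ix_{is}\le W_s,$$

*have $x_{u_s,s}=1$ for every pivot slot, and have $x_{is}=0$ whenever $w_i>W_s$.*

After division by $\omega$, the load constraints have integer coefficients. Our reduction is the following.

**Theorem 2.** *There are $n^{O(M)}$ templates. For each of them, any rational $x\in\mathcal P$ can be converted in deterministic polynomial time into an ordering of value at least $\Phi(x)$. For at least one of them, $\max_{\mathcal P}\Phi\ge(1-131/M)\,\mathrm{OPT}$.*

The proof rests on three lemmas. Define the *clock* of item $j$ in an ordering by

$$\tau(j)=\sum_{\ell\preceq j}\min(w_\ell,1).$$

The first lemma says that little value lies at large clock times, even though distances are unbounded.

**Lemma 1.** *Every ordering satisfies $\sum_{i\prec j}c_{ij}\,e^{\tau(j)/2}\le4e\cdot\mathrm{OPT}$.*

From now on, $\prec$, $\bar p$, $c_{ij}$ and $\tau$ refer to a fixed optimal ordering $A^*$. Lemma 1 allows the slots to become coarser as the clock advances, which keeps their number at $O(M)$.

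**Lemma 2.** *Some prefix $J$ of $A^*$ can be cut into consecutive parts that form the slots of a template. Each slot's size and load equal the cardinality and total weight of its part. Let $\sigma^*(j)$ be the slot of $j\in J$. The 0/1 vector $x^*$ of this assignment lies in $\mathcal P$, and*

$$\bar p(j)\Big(1-\frac{3(1+\tau(j))^2}{M}\Big)\le\lambda_{\sigma^*(j)}\le\bar p(j)\qquad(j\in J).$$

*Every $j\notin J$ has $(1+\tau(j))^2>M$.*

**Lemma 3.** *Given a template and a rational $x\in\mathcal P$, an ordering $A$ with $\mathcal S_+(A)\ge\Phi(x)$ can be found in deterministic polynomial time.*

*Proof of Theorem 2.* Each slot has at most $n+n(nM+1)\le3n^3$ descriptions, which gives the count. The conversion is Lemma 3. Finally, $(1+t)^2\le4e^{t/2}$ for $t\ge0$, so Lemmas 2 and 1 give

$$\mathrm{OPT}-\Phi(x^*)\le\frac3M\sum_{i\prec j}c_{ij}(1+\tau(j))^2\le\frac{48e}{M}\mathrm{OPT}\le\frac{131}{M}\mathrm{OPT}.\tag{4.1}$$

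□

## 5 DISTANCES OF NEGATIVE TYPE

A template fixes the number of items in the first $s$ slots, for every $s$. For negative type, this makes Problem 2 a concave maximization.

> **Algorithm 1: Concave slot assignment**
> 1. For every template with $\mathcal P\neq\emptyset$, maximize $\Phi$ over $\mathcal P$.
> 2. Convert each maximizer into an ordering by Lemma 3.
> 3. Return the best ordering found.

**Theorem 3.** *For distances of negative type and arbitrary continuation probabilities, Algorithm 1 is a $(1-\varepsilon)$-approximation for MaxSSD. It runs in time $n^{O(1/\varepsilon)}\,\mathrm{poly}(|I|)$.*

*Proof.* Put $y^s_i=\sum_{r\le s}x_{ir}$, $\lambda_{m+1}=0$, and $Q(y)=\frac12\sum_{i,j}d(i,j)y_iy_j$. Telescoping gives

$$\Phi(x)=\sum_{s=1}^m(\lambda_s-\lambda_{s+1})\,Q(y^s),$$

where all coefficients are nonnegative.

Fix an item $o$, and let $G_{ij}=\frac12(d(i,o)+d(j,o)-d(i,j))$. Row and column $o$ of $G$ vanish. Given any $z$, change its coordinate $o$ to obtain $z'$ with $\sum_iz_i'=0$. Then $z^\top Gz=z'^\top Gz'=-Q(z')\ge0$, so $G$ is positive semidefinite.

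On $\mathcal P$, the sum $\sum_iy_i^s$ equals the constant $K_s=k_1+\dots+k_s$. Hence

$$Q(y^s)=K_s\sum_id(i,o)\,y^s_i-(y^s)^\top Gy^s.$$

Thus $\Phi$ agrees on $\mathcal P$ with an explicit concave quadratic with rational coefficients. Such a function can be maximized exactly over a rational polytope in polynomial time [13]. Theorem 2 completes the proof. □

By Theorem 1, the exponent $O(1/\varepsilon)$ is optimal under Gap-ETH.

## 6 GENERAL METRICS

In this section $d$ is a metric, and $\Phi$ need not be concave. We guess an approximation to its gradient at $x^*$ and solve a linear program.

### 6.1 The guess-and-linearize algorithm

Define

$$F_x(i,s)=\sum_{j,r}d(i,j)\,x_{jr}\,\lambda_{\max(r,s)}.$$

This is linear in $x$, and $\Phi(x)=\frac12\sum_{i,s}x_{is}F_x(i,s)$. Write $F^*=F_{x^*}$. For a *table* of numbers $f(i,s)$, let $\mathrm{LP}(f)$ be the program

$$\max\ \tfrac12\sum_{i,s}x_{is}f(i,s)\quad\text{subject to}\quad x\in\mathcal P,\quad F_x(i,s)\ge f(i,s)\ \text{ for all }i,s.$$

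**Lemma 4.** *For the template of Lemma 2, suppose that $0\le\theta_1\le\dots\le\theta_m$ and*

$$(1-\theta_s)F^*(i,s)\le f(i,s)\le F^*(i,s)\quad\text{for all }i,s.\tag{6.1}$$

*Then $\mathrm{LP}(f)$ is feasible, and each of its optimal solutions $x$ satisfies*

$$\Phi(x)\ge\Phi(x^*)-\sum_{i\prec j,\ j\in J}\theta_{\sigma^*(j)}\,c_{ij}.$$

A suitable table can be described by a small sample. Later slots tolerate larger errors, so the total sample size over all slots is only $O(M^2\log n)$.

**Lemma 5.** *Given a template, one can list $n^{O(M^2\log n)}$ tables, in polynomial time each, with the following property. For the template of Lemma 2, some listed table satisfies the hypothesis of Lemma 4 with $\theta_{\sigma^*(j)}\le(\tau(j)+4)/(2M)$ for all $j\in J$.*

> **Algorithm 2: Guess and linearize**
> 1. For every template and every listed table $f$, solve $\mathrm{LP}(f)$ if it is feasible.
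> 2. Convert each solution into an ordering by Lemma 3.
> 3. Return the best ordering found.

**Theorem 4.** *For every metric and arbitrary continuation probabilities, Algorithm 2 is a $(1-\varepsilon)$-approximation for MaxSSD. It runs in time $n^{O(\log n/\varepsilon^2)}\,\mathrm{poly}(|I|)$.*

*Proof.* Take the table of Lemma 5. Since $t+4\le4e^{t/2}$ for $t\ge0$, Lemma 1 bounds the loss in Lemma 4 by $(8e/M)\,\mathrm{OPT}\le(22/M)\,\mathrm{OPT}$. With (4.1) and Lemma 3, the ratio is at least $1-153/M$. The running time follows by multiplying the numbers of templates and tables. □

### 6.2 The case of bounded samples

The factor $\log n$ comes from a union bound over all items. In many spaces it can be avoided.

**Definition 2** (Sampleable class). *A class of finite metric spaces, closed under subspaces, is sampleable if for each $\eta>0$ there is an integer $N(\eta)$ with the following property. For every space $B$ in the class and every nonempty $L\subseteq B$, some nonempty multiset $Y$ of at most $N(\eta)$ points of $L$ satisfies*

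$$\left|\frac{d(i,Y)}{|Y|}-\frac{d(i,L)}{|L|}\right|\le\eta\,\mathrm{diam}(B)\quad\text{for all }i\in B.$$

**Theorem 5.** *With arbitrary continuation probabilities, MaxSSD has a deterministic PTAS on every sampleable class. The finite subspaces of each of the following form such a class:*

1. *spaces of bounded doubling dimension;*
2. *shortest-path metrics of graphs with positive rational edge lengths that exclude a fixed minor;*
3. *$\ell_q$ spaces of arbitrary dimension, for any fixed $1\le q<\infty$.*

## 7 CONCLUSION

Sequential sum diversity can be approximated to any accuracy with no assumption on the continuation probabilities. Quasi-polynomial time suffices in every metric. For negative type, polynomial time suffices, and the best exponent is $\Theta(1/\varepsilon)$ under Gap-ETH.

The results are theoretical: enumerating templates is expensive, and we report no experiments. It would be useful to know whether a few well-chosen templates suffice on real data. We also leave open whether the dependence on $\varepsilon$ in Theorem 4 is optimal.

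## A OMITTED PROOFS FROM SECTION 3

*Proof of Theorem 1.* The notation of this proof is local. We represent items by vectors, so that good rankings are those with short prefix sums. A satisfying assignment will give many sets that sum to zero. If the formula is far from satisfiable, every set will have a long sum.

**Parameters.** Put $\gamma=\delta/(96\Delta^2)$ and $C=\lceil20/\gamma\rceil$. Fix an integer $k\ge1$ and let $L=Ck$. Take a formula with $N\ge k^2$ clauses. Let $\mu=\lceil N/k^2\rceil$ and $B=\mu k$, so that $N\le kB\le2N$. Split the clauses into $k$ groups of at most $B$ clauses each.

**The graph.** The multigraph $H_0$ has one *clause node* per group and $k$ *anchor nodes*. For each variable and each two groups containing it, join the two clause nodes by a *variable edge* labelled with that variable. Join every clause node to every anchor by $\mu$ *plain edges*.

All degrees are at most $3\Delta B$, so greedy colouring gives a proper edge colouring with $\Gamma=6\Delta B$ colours. Take two copies of $H_0$. For each node and each colour missing at it, join the node to its twin by one plain edge of that colour. The resulting multigraph $H$ has $4k$ nodes, and every node meets exactly one edge of each colour. Take $L^2$ disjoint copies of $H$ and orient all edges arbitrarily.

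**The items.** Each anchor carries one item. Each clause node carries one item for every assignment to the variables of its group that satisfies the group. If some group has no such assignment, we reject the formula.

Create one coordinate for each plain edge, and two coordinates $(e,0),(e,1)$ for each variable edge $e$. The vector $v_i$ of item $i$ has one nonzero entry for each edge $e$ at its node. The entry is $+1$ if the node is the tail of $e$, and $-1$ otherwise. For a variable edge it lies in coordinate $(e,b)$, where $b$ is the value that $i$ gives to the label of $e$. Among items with equal vectors, keep only one.

Every item has $\|v_i\|^2=\Gamma$. Set

$$d(i,j)=\Gamma-\langle v_i,v_j\rangle,\qquad p_i=p=1-1/L.$$

Then $d$ is $\Gamma$ times the cosine distance. With $v(S)=\sum_{i\in S}v_i$, we have $2\mathcal D(S)=\Gamma|S|^2-\|v(S)\|^2$. The law of $T$ does not depend on the ordering, so

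$$2\mathcal S_+(A)=X-\mathbb E\|v(A_T)\|^2,\qquad X:=\Gamma\,\mathbb E[T^2]\le2\Gamma L^2.\tag{A.1}$$

**Satisfiable formulas.** At every node select the item given by a satisfying assignment. List the selected items first, one copy of $H$ after another. They fill $t_0=4kL^2$ positions.

A complete copy sums to zero. In an incomplete copy, each of the $2k\Gamma$ edges contributes at most 1 to the squared norm. Hence $\|v(A_t)\|^2\le2k\Gamma$ for $t\le t_0$, and $\|v(A_t)\|^2\le\Gamma(t-t_0)^2$ for $t>t_0$. Memorylessness gives

$$\mathbb E[\max(T-t_0,0)^2]\le2L^2p^{t_0}\le2L^2\exp(-4kL)\le1.$$

Therefore

$$2\,\mathrm{OPT}\ge X-3k\Gamma.\tag{A.2}$$

**Formulas far from satisfiable.** We claim that $\|v(S)\|^2\ge\gamma\Gamma|S|=\delta B|S|/(16\Delta)$ for every set $S$. Discard the coordinates of the edges between twins. The remaining squared norm is a sum over copies of $H_0$, so it suffices to treat a set $S$ within one copy.

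Suppose that $S$ contains $b$ anchor items, and $n_g$ items of clause node $g$. The plain edges contribute

$$\mu\sum_{g=1}^k\big[b(n_g-1)^2+(k-b)n_g^2\big].$$

If $b\le k/2$, each bracket is at least $kn_g/4+b/2$, as one checks separately for $n_g=0$ and $n_g\ge1$. The total is then at least $B|S|/4$, which suffices.

If $b>k/2$, put $E=\sum_g(n_g-1)^2$. The plain edges contribute at least $BE/2$, and $|S|\le2k+E$. Call $g$ *good* if $n_g=1$. At most $E$ clause nodes are not good. Let $V$ count the variable edges between good nodes whose two items disagree on the label. Each such edge contributes 2.

Give each variable the value it has at some good node containing it, or an arbitrary value if there is none. A violated clause either belongs to a node that is not good, or contains the label of one of the $V$ edges. Hence $BE+\Delta V\ge\delta N\ge\delta kB/2$. The squared norm is thus at least

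$$\frac{BE}2+2V\ \ge\ \frac{BE}4+\frac{BE+\Delta V}{4\Delta}\ \ge\ \frac{\delta B}{16\Delta}(E+2k)\ \ge\ \frac{\delta B}{16\Delta}|S|.$$

This proves the claim. Since $n\ge L\ge2$, we have $\mathbb E[T]\ge Lp^L\ge L/4$. By (A.1),

$$2\,\mathrm{OPT}\le X-\gamma\Gamma L/4\le X-5k\Gamma.\tag{A.3}$$

Let $\varepsilon_k=1/(2C^2k)$, so that $\varepsilon_kX\le k\Gamma$. For a satisfiable formula, (A.1) and (A.2) show that a $(1-\varepsilon_k)$-approximate ordering has $2\mathcal S_+\ge X-4k\Gamma$. By (A.3), its value distinguishes the two cases.

**Hamming and Jaccard distances.** Assign to the coordinates distinct rows of a Sylvester–Hadamard matrix, whose order $h$ is less than twice the number of coordinates. Each item has exactly one nonzero coordinate of each colour. Encode the item by concatenating the corresponding rows in colour order, each multiplied by the sign of its entry. The encodings of $i$ and $j$ have inner product $h\langle v_i,v_j\rangle$, so their Hamming distance is $h\,d(i,j)/2$.

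Next replace each encoding by the set of its (position, sign) pairs. Add common elements until all sets have size $K=2\Gamma h/\varepsilon_k$. Hamming distance $z$ becomes Jaccard distance $2z/(K+z)$, which lies between $(1-\varepsilon_k/2)\,2z/K$ and $2z/K$. So, for each of the three distances, a $(1-\varepsilon_k/2)$-approximation is a $(1-\varepsilon_k)$-approximation for $d$.

**Running time.** Given $\varepsilon\le\varepsilon_0:=1/(4C^2)$, take $k=\lfloor1/(4C^2\varepsilon)\rfloor$. Then $\varepsilon\le\varepsilon_k/2$ and $1/\varepsilon\le8C^2k$. There are $n\le4kL^2\,8^B=O(2^{6N/k})$ items. The instance has size, and can be built in time, $2^{12N/k}\mathrm{poly}(N)$. An algorithm with running time $O(|I|^{c/\varepsilon})$ takes time $2^{96C^2cN}\mathrm{poly}(N)$ on it.

Choose $c=c_0/(100C^2)$, and decrease $\varepsilon_0$ so that $12/k<c_0$. The total time is then $O(2^{c_0N})$, which contradicts Gap-ETH. □

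## B OMITTED PROOFS FROM SECTION 4

*Proof of Lemma 1.* Keep each item independently with probability 1/2. List the kept items in their original order, followed by the others. Fix $i\prec j$ and condition on both being kept, an event of probability 1/4. The probability that both are accepted in the new ordering has conditional expectation

$$p_ip_j\prod_{\ell\prec j,\ \ell\ne i}\frac{1+p_\ell}2.$$

We have $(1+p_\ell)/2\ge\sqrt{p_\ell}=p_\ell e^{w_\ell/2}$, and items $i$ and $j$ contribute at most 2 to $\tau(j)$. So the expression is at least $\bar p(j)e^{(\tau(j)-2)/2}$. The expected value of the new ordering is therefore at least $\frac1{4e}\sum_{i\prec j}c_{ij}e^{\tau(j)/2}$. It is also at most OPT. □

*Proof of Lemma 2.* Scan $A^*$ in rounds. At the start of a round, let $t$ be the clock of the last item taken, with $t=0$ initially, and put $\beta=(1+t)^2/M$. Stop if $\beta>1$ or no item remains. Otherwise take the longest run of next items with total weight at most $\beta$, and make it a free slot if it is nonempty. If an item follows the run, take that item too and make it a pivot slot.

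Let $J$ be the set of items taken. The stopping rule gives the claim for $j\notin J$, and the constraints of $\mathcal P$ hold for $x^*$ by construction.

A round with a pivot takes total weight greater than $\beta$. Since $\beta\le1$, the clock advances by at least $\beta$. With $a=1+t\le M$, the quantity $1/(1+t)$ thus drops by at least

$$\frac1a-\frac1{a+a^2/M}=\frac1{M+a}\ge\frac1{2M}.$$

This quantity starts at 1 and stays positive, so fewer than $2M$ rounds have a pivot. Only the last round can lack one. Hence $m\le4M$.

Suppose that $j$ is put in slot $s$ during a round with parameter $\beta$. The parameters are nondecreasing, so $V_s\le\beta\le(1+\tau(j))^2/M$. The items after $j$ in its slot weigh at most $\beta$ in total, so

$$-\ln\bar p(j)\le W_1+\dots+W_s\le-\ln\bar p(j)+\beta.$$

It follows that $\bar p(j)\ge\lambda_s\ge\bar p(j)e^{-3\beta}\ge\bar p(j)(1-3\beta)$. □

*Proof of Lemma 3.* Independently for each item $i$, set $\sigma(i)=s$ with probability $x_{is}$, and $\sigma(i)=\infty$ with the remaining probability. Let $Z_s$ be the total weight of the items with $\sigma(i)\le s$. Any ordering sorted by $\sigma$ has value at least

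$$\Psi(\sigma)=\sum_{\{i,j\}:\ \sigma(i),\sigma(j)<\infty}d(i,j)\exp\big(-Z_{\max(\sigma(i),\sigma(j))}\big).$$

The load constraints give $\mathbb E[Z_s]\le W_1+\dots+W_s$. Condition on an event $\sigma(i)=r$, $\sigma(j)=s$ of positive probability, where $i\neq j$ and $r\le s$. The other items keep their distributions. If $i$ is a pivot, its slot was already deterministic. Otherwise $r$ is free and $w_i\le W_r\le V_s$. The same holds for $j$.

The conditioning therefore raises $\mathbb E[Z_s]$ by at most $2V_s$. By Jensen's inequality, the conditional expectation of $e^{-Z_s}$ is at least $\lambda_s$. Summing gives $\mathbb E[\Psi]\ge\Phi(x)$.

For any independent choice of slots with marginals $x$, whether or not $x\in\mathcal P$,

$$\mathbb E[\Psi]=\sum_{\{i,j\}}d(i,j)\,p_ip_j\sum_{r,s}x_{ir}x_{js}\prod_{\ell\ne i,j}\Big(1-(1-p_\ell)\sum_{t\le\max(r,s)}x_{\ell t}\Big).$$

This can be evaluated exactly in polynomial time. Fix the values $\sigma(i)$ one at a time, always maximizing the conditional expectation. The final assignment has $\Psi(\sigma)\ge\Phi(x)$. □

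## C OMITTED PROOFS FROM SECTION 6

*Proof of Lemma 4.* The upper bound in (6.1) makes $x^*$ feasible. For an optimal $x$,

$$\Phi(x)\ge\frac12\sum_{i,s}x_{is}f(i,s)\ge\frac12\sum_{i\in J}f(i,\sigma^*(i))\ge\sum_{i\prec j,\ j\in J}\Big(1-\frac{\theta_{\sigma^*(i)}+\theta_{\sigma^*(j)}}2\Big)d(i,j)\lambda_{\sigma^*(j)}.$$

Now use $\theta_{\sigma^*(i)}\le\theta_{\sigma^*(j)}$, and $d(i,j)\lambda_{\sigma^*(j)}\le c_{ij}$ from Lemma 2. □

*Proof of Lemma 5.* We use the following consequence of Bernstein's inequality (see [19]). If $X$ is a sum of independent variables in $[0,b]$, with $\mathbb E[X]\le F$ and $0<\eta\le1$, then

$$\Pr\big[|X-\mathbb E[X]|>\eta F\big]\le2\exp\big(-\eta^2F/(3b)\big).$$

**Epochs.** Split the slots into consecutive epochs, numbered from 1. A new epoch starts at the first slot whose discount is less than one third of the first discount of the current epoch. Let $\mathrm{ep}(s)$ be the epoch of slot $s$. It depends only on the template. Put $\theta_s=\mathrm{ep}(s)/(2M)$.

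Consider the template of Lemma 2. Between the starts of consecutive epochs, $-\ln\lambda$ grows by more than 1. Its increment at slot $r$ is $W_r+2(V_r-V_{r-1})$, where $V_0=0$. So for $s=\sigma^*(j)$,

$$\mathrm{ep}(s)-1\le\sum_{r\le s}\min\big(1,\,W_r+2(V_r-V_{r-1})\big)\le\sum_{r\le s}\min(1,W_r)+2V_s.$$

The last sum is the clock of the final item of slot $s$, which is at most $\tau(j)+1$. Since $V_s\le1$, we get $\mathrm{ep}(s)\le\tau(j)+4$, the required bound on $\theta$.

**Bounding single terms.** Fix an epoch $\ell$ with first slot $s_0$. Define

$$a_j=\lambda_{\max(\sigma^*(j),s_0)},\quad g(i)=\sum_{j\in J}a_jd(i,j),\quad\alpha=\sum_{j\in J}a_j,\quad Z=\sum_{j\in J}a_jg(j).$$

For all $i\in U$ and $j\in J$, the triangle inequality gives $\alpha\,d(i,j)\le g(i)+g(j)$ and $Z\le2\alpha g(i)$. Hence

$$a_jd(i,j)\le\nu_jg(i),\qquad\text{where }\ \nu_j=\frac{a_j}\alpha+\frac{2a_jg(j)}Z\ \text{ and }\ \sum_j\nu_j\le3.$$

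If $Z=0$, then $g$ vanishes on $J$ and we omit the second term of $\nu_j$.

For a slot $s$ of this epoch, $\lambda_{\max(\sigma^*(j),s)}$ lies in $[a_j/3,a_j]$. So the term of $j$ in

$$F^*(i,s)=\sum_{j\in J}d(i,j)\lambda_{\max(\sigma^*(j),s)}$$

is at most $3\nu_jF^*(i,s)$.

**Sampling.** Put $\eta=\ell/(4M)\le1$ and $K_\ell=9\eta^{-2}\ln(8nm)$. Let $\pi_j$ be $\min(1,K_\ell\nu_j)$ rounded up to a multiple of $1/n$. Include each $j\in J$ in a set $Y_\ell$ independently with probability $\pi_j$, and let

$$\hat F(i,s)=\sum_{j\in Y_\ell}d(i,j)\lambda_{\max(\sigma^*(j),s)}/\pi_j.$$

This estimate is unbiased, and it is exact if $F^*(i,s)=0$. Terms with $\pi_j=1$ are deterministic, and the others are at most $3F^*(i,s)/K_\ell$. So the relative error exceeds $\eta$ with probability at most $2\exp(-\eta^2K_\ell/9)=1/(4nm)$.

Also $\mathbb E|Y_\ell|\le3K_\ell+1$. By a union bound and Markov's inequality, some $Y_\ell$ of size at most $6K_\ell+2$ has relative error at most $\eta$ for all items $i$ and all slots $s$ of the epoch. Then $f=\hat F/(1+\eta)$ satisfies (6.1) on this epoch, because $\theta_s=2\eta$.

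**Enumeration.** Since $\sum_\ell\ell^{-2}<2$, the samples have total size $O(M^2\log n)$. The table is determined by the tuples $(\ell,j,\sigma^*(j),n\pi_j)$ of the sampled items. Each tuple has at most $m^2n^2\le16n^4$ possible values. Listing the tables of all collections of $O(M^2\log n)$ tuples requires no knowledge of $x^*$, and proves the lemma. □

*Proof of Theorem 5.* We first give the scheme and then verify the three classes.

**The scheme.** Put $\eta=1/M$. Let $L$ be the set of items in one slot of $x^*$, let $k=|L|$, and write $F(i)=d(i,L)$. Let $o\in U$ minimize $F$, and put $R=F(o)$ and $h_i=d(i,o)$. By the triangle inequality,

$$|F(i)-kh_i|\le R\le F(i),\qquad\text{so}\qquad kh_i\le2F(i).$$

Define

$$B=\{i\in U:\eta^2kh_i\le R\},\qquad L'=\{j\in L:\eta kh_j\le R\}.$$

Then $L'\subseteq B$, $|L\setminus L'|\le\eta k$, and $\mathrm{diam}(B)\le2R/(\eta^2k)$. Let $Y$ be a sample for $L'\subseteq B$ with accuracy $\eta^3$, as in Definition 2. Let $H=\max_{j\in L}h_j\le R$. Round $\sum_{j\in L\setminus L'}h_j$ down to $z\eta H$, with an integer $0\le z\le nM$. Set

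$$\hat F(i)=\begin{cases}|L'|\,d(i,Y)/|Y|+z\eta H,&i\in B,\\ kh_i,&i\notin B.\end{cases}$$

For $i\notin B$, the error is at most $R<\eta^2kh_i\le2\eta^2F(i)$. For $i\in B$ there are three sources of error:

- sampling costs at most $k\eta^3\,\mathrm{diam}(B)\le2\eta R$;
- replacing $d(i,j)$ by $h_j$ on $L\setminus L'$ costs at most $\eta kh_i\le2\eta F(i)$;
- rounding costs at most $\eta R$.

Hence $|\hat F(i)-F(i)|\le5\eta F(i)$ for all $i\in U$.

The function $\hat F$ is determined by $Y$, the integers $k$, $|L'|$ and $z$, and three items: $o$, a point of $B$ farthest from $o$, and an item attaining $H$. There are therefore $n^{O(N(\eta^3))}$ candidates per slot. With the correct candidate $\hat F_r$ for each slot $r$, the table

$$f(i,s)=\frac1{1+5\eta}\sum_r\lambda_{\max(r,s)}\hat F_r(i)$$

satisfies (6.1) with $\theta_s=10/M$. Run Algorithm 2 on all $n^{O(M\cdot N(\eta^3))}$ such tables. By (4.1) and Lemmas 3 and 4, its ratio is at least $1-141/M$.

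In the rest of the proof, $B$ and $L$ are as in Definition 2. We may assume $\mathrm{diam}(B)>0$.

**Doubling metrics.** The space $B$ has a net of radius $\eta\,\mathrm{diam}(B)/4$ whose size depends only on $\eta$ and the dimension. Hoeffding's inequality and a union bound give a sample of bounded size with error at most $\eta\,\mathrm{diam}(B)/2$ on the net. Both averages are 1-Lipschitz in $i$, so the error on $B$ is at most $\eta\,\mathrm{diam}(B)$.

**Minor-free metrics.** We may assume that the graph excludes the clique $K_h$ as a minor, with $h\ge4$. Scale the lengths to integers and subdivide into unit edges, which creates no $K_h$ minor. In an unweighted $K_h$-minor-free graph, the family of all balls has VC-dimension at most $h-1$ ([5, Theorem 4], following [9]).

By the Vapnik–Chervonenkis theorem [18], some multiset $Y$ from $L$, of size depending only on $h$ and $\eta$, gives every ball the same relative frequency as $L$ does, up to $\eta$. The average distance from $i\in B$ is the integral, over $t\in[0,\mathrm{diam}(B)]$, of the fraction of points outside the ball of radius $t$ around $i$. The required bound follows.

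**The spaces $\ell_q$.** Translate and scale so that $0\in B$ and $\mathrm{diam}(B)=1$. We approximate the distance by an inner product of Hilbert-space vectors whose norms are bounded independently of the dimension.

The function $g(a,b)=|a-b|^q-|a|^q-|b|^q$ on $\mathbb R^2$ is continuous, positively homogeneous of degree $q$, and zero when $ab=0$. For $\zeta\in(0,1)$, let $\mathcal G=\{\pm(1+\zeta)^z:z\in\mathbb Z\}$, and take orthonormal vectors $\mathbf e_t$ for $t\in\mathcal G$. For $a\ne0$, let $\hat a$ be $a$ rounded towards zero into $\mathcal G$. Define $\phi(0)=\psi(0)=0$, and otherwise

$$\phi(a)=|\hat a|^{q/2}\mathbf e_{\hat a},\qquad\psi(b)=\sum_{t\in\mathcal G:\ \zeta|b|\le|t|\le|b|/\zeta}g(t,b)\,|t|^{-q/2}\,\mathbf e_t.$$

Then $\|\phi(a)\|^2\le|a|^q$. The number of terms of $\psi(b)$ is bounded in terms of $\zeta$, so homogeneity gives $\|\psi(b)\|^2\le C_{\zeta,q}|b|^q$.

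One of two cases holds for the inner product $\langle\phi(a),\psi(b)\rangle$. Either it equals $g(\hat a,b)$, with $|\hat a-a|\le\zeta|a|$, or it is zero and $\min(|a|,|b|)\le2\zeta\max(|a|,|b|)$. In both cases, homogeneity and uniform continuity of $g$ on $[-1,1]^2$ give

$$|\langle\phi(a),\psi(b)\rangle-g(a,b)|\le\xi\,(|a|^q+|b|^q),$$

where $\xi\to0$ as $\zeta\to0$.

For $x,y\in B$, apply $\phi$ and $\psi$ coordinatewise, take direct sums, and append $(\|x\|_q^q,1)$ and $(1,\|y\|_q^q)$ respectively. The resulting vectors $\phi_1(x)$ and $\psi_1(y)$ have norms bounded in terms of $\zeta$ and $q$. Their inner product is within $2\xi$ of $\|x-y\|_q^q$.

Choose a polynomial $P$ within $\eta/8$ of $t^{1/q}$ on $[0,1]$. Then choose $\zeta$ so small that $|P(t)-P(t')|\le\eta/8$ whenever $t\in[0,1]$ and $|t-t'|\le2\xi$. Direct sums of scaled tensor powers give maps $\phi_2,\psi_2$ with

$$\langle\phi_2(x),\psi_2(y)\rangle=P(\langle\phi_1(x),\psi_1(y)\rangle),$$

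whose norms are at most some $C=C(\eta,q)$. This inner product is within $\eta/4$ of $\|x-y\|_q$.

We finish with Maurey's sampling argument [17]. The mean of $\phi_2$ over $N$ independent uniform points of $L$ has expected squared distance at most $C^2/N$ from its mean over $L$. Some sample therefore has error at most $\eta/2+C^2/\sqrt N$ at every point of $B$. Taking $N=\lceil4C^4/\eta^2\rceil$ completes the proof. □
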